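# The Optimal Average Dwell-Time for Rounding Relaxed Controllers of Large-Scale Stochastic Switched Systems, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the subsystems of a large continuous-time stochastic network may switch when no single mode is safe. Safety is designed for the *relaxed* network, in which modes can be mixed. The mixture is then *rounded* to a switching signal that uses only modes of positive weight and keeps the accumulated error in a symmetric convex body $K$. We determine, up to a universal constant, the least expected switching rate at which every relaxed input can be rounded. The rate is counted per subsystem, while its input is mixed, and in excess of the variation of that input. The answer is $\sqrt\Lambda$, where $\Lambda$ is the largest principal Dirichlet eigenvalue of $K$ over the covariances generated by differences of modes. A causal controller attains this order, and knowing the whole input in advance does not improve it. The controller comes from a *Gibbs barrier certificate*. These certificates compose with no dependence on how many subsystems share a constraint. For Lipschitz networks with additive noise, exit probability bounds of the relaxed network carry over with an explicit margin. For a *minimum* dwell-time and inputs sampled at that period, the same law holds with high probability, up to logarithmic factors.

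## 1. Introduction

**Motivations.** Nejati, Soudjani and Zamani [NSZ20] seek safe switching controllers with a dwell-time for networks of many stochastic subsystems. Their construction starts from a barrier certificate for every mode, and the dwell-time limits the harm done by switching. In many applications, however, switching is what provides safety: a room becomes unsafe if its heater stays on, and also if it stays off. The question is then how fast each subsystem *must* switch, and whether this rate grows with the network.

Without a dwell-time, fast switching imitates any convex combination of modes. One can therefore design a controller with continuous inputs and round it afterwards. Rounding each subsystem separately suffices for product constraints. It fails to scale when many subsystems share a constraint, such as the energy drawn by a building or carried by a power line, because the errors add up.

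**Contributions.** Let $K$ be the symmetric convex body of tolerated errors, and $V$ the set of velocity changes caused by one switch of one subsystem. Our main result, Theorem 5.1, concerns roundings that use only modes of positive weight. It shows that their optimal expected switching rate $r^*$, made precise in Definition 2.3, satisfies

$$10^{-6}\sqrt{\Lambda}\le r^*\le 2\sqrt{\Lambda},\qquad \Lambda=\sup_{Q\in\operatorname{conv}\{vv^\top:\,v\in V\}}\lambda(K,Q),$$

where $\lambda(K,Q)$ is the principal Dirichlet eigenvalue of $-\operatorname{div}(Q\nabla)$ on $K$. The constants are independent of $K$, the dimension, the horizon, and the numbers of subsystems and modes. The upper bound is causal, while the lower bound allows full knowledge of the future.

The upper bound comes from a barrier function whose gradient is small on average under its own Gibbs distribution. The lower bound shows that such certificates are also necessary. We compose them by adding squares, transfer safety bounds from relaxed to switched networks, and treat minimum dwell-times up to logarithmic factors.

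In a ring of $N$ rooms with a shared constraint, one broadcast scalar lowers the switching rate from order $N$ to a constant. In a binary radial feeder, the optimal rate is of order $\sqrt{\log N}$.

**Related Work.** The compositional conditions of [NSZ20, ALZ21] are sufficient only. Converse theorems exist for stochastic safety [Xue24] and for stability under average dwell-time [DT24]. They do not determine the switching rate that safety requires.

Sum-up rounding [SBD12] has versions that avoid modes of zero weight [KLM20] or respect a minimum dwell-time [ZRS21, CL20]. These bound the error of each mode separately. Independently randomized thermostats [TTS15] track an aggregate in the mean, with fluctuations of order $\sqrt N$.

Simultaneous rounding is the subject of discrepancy theory [BN26]. In a general norm, hereditary discrepancy is characterized up to polylogarithmic factors by an argument that uses volume lower bounds [DNTT18]. Optimal online bounds for vectors of bounded Euclidean norm appear in [KRR24].

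Several ingredients of our upper bounds have precedents:

- The switching law extends the Zig-Zag sampler [BFR19] to several modes and time-varying weights.
- Smirnov and Vershynin [SV26] keep a random walk in a convex body by discarding steps, at a frequency bounded through Fisher information. This is dimension-free for cubes, and it is the closest earlier result.
- Directional variation of densities is used for vector balancing in [GFL26].
- Section 6 combines slice sampling [Nea03] with the idea of balancing by stationary walks [LSS22, Ade26].

To our knowledge, the dwell-time law and its converse for every symmetric convex body are new.

## 2. Continuous-Time Stochastic Switched Systems

### 2.1. Preliminaries

We use three published facts.

**(F1)** Marginals of log-concave functions are log-concave [Pré73].

**(F2)** If three independent real random variables have densities of total variation $B_1,B_2,B_3$, then the density $g$ of their sum is absolutely continuous and $\int (g')^2/g\le\frac12(B_1B_2+B_1B_3+B_2B_3)$ [BCG14].

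**(F3)** If a real function is convex in a variable ranging over a convex set, and is continuous and concave in a variable ranging over a compact convex set, then $\inf\sup=\sup\inf$ [Fan53].

### 2.2. Notation

We write $[a]_+=\max\{a,0\}$ and $\partial_v=\langle v,\nabla\rangle$. A *symmetric convex body* is a compact convex set $K=-K$ with nonempty interior. Except in Definition 3.1 and Section 4, $K$ denotes such a body. The norm with unit ball $K$ is $\|\cdot\|$, and $\mu(A)=\lim_{s\downarrow0}(\|I+sA\|-1)/s$ is its logarithmic norm. All signals are right-continuous.

### 2.3. Stochastic Switched Networks

**Definition 2.1.** A *stochastic switched network* consists of subsystems

$$dx_i=f^i_{p_i(t)}(x)\,dt+\sigma_i\,dW_i,\qquad p_i(t)\in\{1,\dots,m_i\},\quad i=1,\dots,N.$$

Here $x=[x_1;\dots;x_N]\in\mathbb R^n$, the $W_i$ are Brownian motions, the matrices $\sigma_i$ are constant, and the maps $f^i_q$ are $C^1$ with bounded derivatives.

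We regard $f^i_q$ as a vector of $\mathbb R^n$ that vanishes outside block $i$, and set $f_p=\sum_i f^i_{p_i}$. A *relaxed input* $\alpha=(\alpha_1,\dots,\alpha_N)$ assigns to each subsystem a probability vector on its modes. The *relaxed network* has the same noise and the drift $f_\alpha=\sum_{i,q}\alpha_{iq}f^i_q$.

Fix a compact operating region $X\subset\mathbb R^n$. The set of *switching directions* is

$$V=\{f^i_p(x)-f^i_q(x):\ i\le N,\ p,q\le m_i,\ x\in X\}.$$

### 2.4. Roundings and Average Dwell-Time

**Definition 2.2.** A *reference* is a pair $(\xi,\alpha)$ on a finite interval $[0,T]$, where $\xi$ is a piecewise continuous path in $X$ and $\alpha$ is a piecewise constant relaxed input. A switching signal $p$ is *compatible* with it if $\alpha_{i,p_i(t)}(t)>0$ for all $i$ and $t$. Its *accumulated error* is

$$y(t)=\int_0^t\big(f_{p(s)}-f_{\alpha(s)}\big)(\xi(s))\,ds.$$

Let $\mathrm{Var}_i=\frac12\sum_t|\alpha_i(t)-\alpha_i(t^-)|_1$, and let $\mathrm{Mix}_i$ be the length of time during which $\alpha_i$ is not a pure mode.

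**Definition 2.3.** A *rounding with tolerance $K$ and rate $r>0$* assigns to every reference a random compatible signal such that, almost surely, $y(t)\in K$ for all $t$, and

$$\mathbb E[\text{number of switches of }p_i]\le \mathrm{Var}_i+r\,\mathrm{Mix}_i,\qquad i=1,\dots,N.\tag{2.1}$$

It is *causal* if the signal up to time $t$ depends only on internal randomness and on the reference up to time $t$. The infimum of the rates of all roundings is $r^*$, and that of the causal ones is $r^*_{\rm c}$.

**Remark 2.4.** If $\alpha_i$ takes only pure values, then $\mathrm{Var}_i$ counts the switches that the reference itself demands. Thus $1/r$ is an average dwell-time, in expectation, for the switches added by rounding. Compatibility is the requirement studied in [KLM20]: a mode excluded by the design is never used.

## 3. Gibbs Barrier Certificates

**Definition 3.1.** Let $H:\mathbb R^n\to\mathbb R^d$ be linear. Let $\mathcal B:\mathbb R^d\to(-\infty,\infty]$ be such that $\rho=e^{-\mathcal B}$ is a compactly supported $C^1$ probability density, and put $D=\{\mathcal B<\infty\}$. The pair $(H,\mathcal B)$ is a *Gibbs barrier certificate* (GBC) *of level $h$* for a set $K$ if

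$$Hy\in D-D\ \Longrightarrow\ y\in K,\tag{3.1}$$

$$I(v):=\int_D\langle\nabla\mathcal B,Hv\rangle^2\,e^{-\mathcal B}\le h^2\qquad\text{for all }v\in V.\tag{3.2}$$

A GBC defines a causal controller with the augmented state $Y(t)=Y(0)+Hy(t)$.

1. Draw $Y(0)\sim\rho$ and $p_i(0)\sim\alpha_i(0)$, all independently.
2. While $\alpha$ is constant, subsystem $i$ switches to mode $q$ with intensity
$$\alpha_{iq}\Big[\big\langle\nabla\mathcal B(Y),\,H(f^i_{p_i}-f^i_q)(\xi(t))\big\rangle\Big]_+.\tag{3.3}$$
3. When $\alpha_i$ jumps, update $p_i$ by a maximal coupling of the old and new weights, using fresh randomness.

**Theorem 3.2.** *Let $(H,\mathcal B)$ be a GBC of level $h$ for $K$. For every reference, the controller is well defined and compatible, and almost surely $y(t)\in K$ for all $t$. The expected number of switches of subsystem $i$ is at most*

$$\mathrm{Var}_i+\frac h2\int_0^T\Big(1-\sum_q\alpha_{iq}(t)^2\Big)dt.$$

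*In particular, the controller is a causal rounding of rate $h/2$.*

We now close the loop. A *sampled relaxed controller* updates $\alpha$ at finitely many fixed times from the past of the relaxed state $\bar x$.

**Theorem 3.3.** *Suppose a sampled relaxed controller keeps $\bar x$ in $X$ on $[0,T]$ with probability at least $1-\delta$. Suppose $K$ has a GBC of level $h$, and that $\|Df_p\|\le L$ and $\mu(Df_p)\le-\beta$ everywhere for all $p$, where $\beta\in\mathbb R$. Put*

$$\Gamma=1+L\int_0^Te^{-\beta s}ds.$$

*Then, from the same initial state, a causal randomized feedback switching controller achieves*

$$\mathbb P\{x(t)\in X+\Gamma K\text{ for all }t\le T\}\ge1-\delta,$$

*with at most $\mathbb E\,\mathrm{Var}_i+hT/2$ expected switches in subsystem $i$.*

Both theorems are proved in the Appendix.

**Remark 3.4.** No mode needs to be safe. The bound $\delta$ may come from any valid certificate for the relaxed network, and it generally grows with $N$. Switching adds nothing to it.

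## 4. Compositional Construction of GBC

Let the tolerance be an intersection of constraints $K_1,\dots,K_J$. Each may involve any number of subsystems and may be unbounded.

**Theorem 4.1.** *Let $(H_j,\mathcal B_j)$ be a GBC for $K_j$, with the function $I_j$ of (3.2). Then*

$$H=[H_1;\dots;H_J],\qquad \mathcal B(Y_1,\dots,Y_J)=\sum_j\mathcal B_j(Y_j)$$

*is a GBC for $\bigcap_jK_j$, of level $\max_{v\in V}\big(\sum_jI_j(v)\big)^{1/2}$.*

**Corollary 4.2.** *The polytope $K=\{y:|\langle c_j,y\rangle|\le1,\ j\le J\}$ has a GBC of level*

$$h=2\pi\max_{v\in V}\Big(\sum_j\langle c_j,v\rangle^2\Big)^{1/2},$$

*given by $H_j=c_j^\top$ and $\mathcal B_j(s)=-\log(2\cos^2\pi s)$ for $|s|<\frac12$, with $\mathcal B_j=\infty$ elsewhere.*

The proofs are in the Appendix.

**Remark 4.3.** The sum runs over the constraints that one subsystem affects. No sum over subsystems appears. Likewise, in (3.3) a subsystem reads only the variables $Y_j$ of its own constraints.

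## 5. Existence of GBC and the Optimal Dwell-Time

For a positive semidefinite matrix $Q$, define

$$\lambda(K,Q)=\inf_{0\ne\psi\in C^1_c(\operatorname{int}K)}\frac{\int\nabla\psi^\top Q\nabla\psi}{\int\psi^2},\qquad \Lambda=\sup_{Q\in\operatorname{conv}\{vv^\top:\,v\in V\}}\lambda(K,Q).$$

For nonsingular $Q$, the number $\lambda(K,Q)/2$ is the exponential rate at which a Brownian motion with covariance $Q$ exits $K$. The next theorem is the main result.

**Theorem 5.1.** *For every network, every compact $X$ and every symmetric convex body $K$:*

*(a) $K$ has a GBC of every level $h>4\sqrt\Lambda$.*

*(b) Every rounding with tolerance $K$, causal or not, has rate $r\ge10^{-6}\sqrt\Lambda$.*

*Consequently,*

$$10^{-6}\sqrt\Lambda\le r^*\le r^*_{\rm c}\le2\sqrt\Lambda.$$

Thus, whenever any rounding achieves a given average dwell-time, a GBC certifies a universal fraction of it. We have not optimized the constants.

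Part (b) rests on two lemmas. Say that $K$ is *$(\vartheta,\kappa)$-confining* if, for all $k$ and all $v_1,\dots,v_k\in V$,

$$\mathbb P\Big\{\sum_{s\le t}\zeta_sv_s\in K\text{ for all }t\le k\Big\}\ge\kappa^k,$$

where the $\zeta_s$ are independent and uniform on $[-\vartheta,\vartheta]$.

**Lemma 5.2.** *If a rounding with tolerance $K$ and rate $r$ exists, then $K$ is $(\frac1{2r},\frac1{128})$-confining.*

**Lemma 5.3.** *If $K$ is $(\vartheta,\kappa)$-confining with $\vartheta,\kappa>0$, then $\sqrt\Lambda\le25/(\vartheta\kappa^2)$.*

The first lemma replaces the controller by an uncontrolled walk. The second extracts a single density that varies slowly in all switching directions at once. The Appendix proves the lemmas and the theorem.

## 6. Minimum Dwell-Time

A signal has *minimum dwell-time* $\tau$ if consecutive switches of each subsystem are at least $\tau$ apart. This is the notion used in [NSZ20]. A reference is *$\tau$-sampled* if $T$ is a multiple of $\tau$ and both $\xi$ and $\alpha$ are constant on each cell $[k\tau,(k+1)\tau)$. Let $\ell=\lceil\log_2\max_im_i\rceil\ge1$.

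**Theorem 6.1.**

*(a) Let $K$ have a GBC of level $h$, let $M\ge1$ be an integer, and let $\tau\le1/(\ell Mh)$. There is a causal controller that assigns to every $\tau$-sampled reference a compatible signal of minimum dwell-time $\tau$, with*

$$\mathbb P\{y(t)\in K\text{ for all }t\le T\}\ge1-\ell N\frac T\tau\,2^{-M}.$$

*(b) Suppose every $\tau$-sampled reference has a compatible signal of minimum dwell-time $\tau$ whose error stays in $K$. Then $\tau\sqrt\Lambda\le400$.*

By Theorem 5.1(a), the two bounds on $\tau$ differ by a factor of order $\ell\log(\ell NT/(\tau\delta'))$ at failure probability $\delta'$.

Suppose the differences $f^i_p-f^i_q$ are constant and the relaxed controller is sampled with period $\tau$. Then $y$ does not depend on $\xi$, and the proof of Theorem 3.3 applies to this controller as well. It gives minimum dwell-time $\tau$ and safety probability at least $1-\delta-\delta'$.

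Some dependence on $\delta'$ is unavoidable for causal controllers.

**Proposition 6.2.** *For every $\tau>0$ there are an on/off network and a polytope $K$ with a GBC of level $2\sqrt2\pi$, with the following property. Every causal compatible controller of minimum dwell-time $\tau$ lets the error leave $K$ with probability at least $2^{-1-16/\tau^2}$ on some $\tau$-sampled reference.*

Both statements are proved in the Appendix. The proposition adapts the adversary of [Spe77] in the manner of [KRR24].

## 7. Case Study

### 7.1. Room Temperature Network

Consider a continuous-time variant of the ring in [NSZ20], with on/off heaters of constant power $g$:

$$dx_i=\big(\eta(x_{i-1}+x_{i+1}-2x_i)+\beta(T_e-x_i)+g\,p_i\big)dt+\sigma\,dW_i,\qquad p_i\in\{0,1\}.$$

We constrain the energy error of each room and that of the entire building:

$$K=\Big\{y:\ \max_i|y_i|\le\varepsilon,\ \ \Big|\sum_iy_i\Big|\le\varepsilon\Big\}.$$

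Corollary 4.2 gives $h=2\sqrt2\pi g/\varepsilon$. Let $a_i$ be the relaxed duty cycle of heater $i$, let $Y_0$ be the variable of the shared constraint, and put

$$s_i=\frac{2\pi g}{\varepsilon}\big(\tan\pi Y_i+\tan\pi Y_0\big).$$

Heater $i$ turns off with intensity $(1-a_i)[s_i]_+$ and turns on with intensity $a_i[-s_i]_+$. By Theorem 3.2, its added switching rate is at most $h/4<2.23\,g/\varepsilon$, for every $N$.

Cyclic shifts preserve $K$, so $\mu(Df_p)\le-\beta$ and $L\le\beta+4\eta$. For $\eta=0.005$ and $\beta=0.022$ this gives $\Gamma<3$ on every horizon. Each temperature, and also the *sum* of all temperatures, stays within $3\varepsilon$ of its relaxed value.

For comparison, suppose each room rounds its own reference, possibly with a random seed shared by all rooms. Offer a room the duty cycle $\frac14$ for a time $\frac1{2r}$, between two off periods. By (2.1), it turns on with probability at most $\frac12$. Hence, for some fixed set of at least $N/2$ rooms, there is a positive probability that none of them turns on. Making the offer to exactly these rooms gives $|\sum_iy_i|\ge Ng/(16r)$ on that event. Every such rounding therefore needs

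$$r\ge Ng/(16\varepsilon).$$

### 7.2. Radial Feeder with Nested Constraints

Place $N=2^J$ on/off loads of unit power at the leaves of a complete binary tree. Require $|\sum_{i\in A}y_i|\le1$ for the leaf set $A$ of every subtree. Each load enters $J+1$ constraints, so $r^*_{\rm c}\le\pi\sqrt{J+1}$.

For a lower bound take $Q=I/N$. At height $k\in\{1,\dots,J\}$ there are $N2^{-k}$ Haar vectors $u=2^{-k/2}(\mathbf 1_{\rm left}-\mathbf 1_{\rm right})$, and all these vectors are orthonormal. On $K$ we have $|\langle u,y\rangle|\le2^{1-k/2}$. The one-dimensional Poincaré inequality then gives

$$\int(\partial_u\psi)^2\ge\frac{\pi^22^k}{16}\int\psi^2.$$

Summing over $u$ yields $\Lambda\ge\pi^2J/16$. By Theorem 5.1, the optimal rate is of order $\sqrt{\log N}$. The constraint matrix has hereditary discrepancy one, so this growth cannot be seen by rounding at a single instant.

## 8. Discussion

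One Dirichlet eigenvalue determines, up to a universal constant, the average dwell-time at which all relaxed inputs can be rounded. Gibbs barrier certificates attain it causally, and they can be assembled one constraint at a time.

The result has three limits. The sharp law concerns expected switching counts, and for a minimum dwell-time a logarithmic gap remains. The lower bound assumes compatibility and is a worst case over references, so a particular relaxed controller may allow slower switching. Finally, the lower bound concerns the accumulated error. This equals the state deviation when the vector fields are constant, but a dissipative network may tolerate more.

## 9. Appendix

**Proof (Theorem 3.2).** We show that $(Y(t),p(t))$ has density

$$\varpi(Y,p)=\rho(Y)\prod_i\alpha_{i,p_i}(t)$$

at every time. This holds initially, and step 3 of the controller preserves it. It remains to treat an interval $[t_0,t_1)$ on which $\alpha$ is constant and $\xi$ is continuous. We run the process until $Y$ leaves $D$ or the switches accumulate.

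Between switches, $\dot Y=u_p(t):=H(f_p-f_\alpha)(\xi(t))$. Write

$$g_{iq}=\langle\nabla\mathcal B(Y),H(f^i_{p_i}-f^i_q)(\xi(t))\rangle.$$

The total intensity out of $(Y,p)$ is $\nu=\sum_{i,q}\alpha_{iq}[g_{iq}]_+$. The inflow into $(Y,p)$ produced by the density $\varpi$ is $F=\varpi\sum_{i,q}\alpha_{iq}[-g_{iq}]_+$. Since $\sum_{i,q}\alpha_{iq}g_{iq}=\langle\nabla\mathcal B,u_p\rangle$,

$$\langle\nabla\varpi,u_p\rangle=F-\nu\varpi,\qquad \nu\ge\langle\nabla\mathcal B,u_p\rangle.\tag{9.1}$$

Follow the curve with velocity $u_p$ backward from a point of $D$ at time $t$. Stop at the time $s_0$ at which it reaches $\partial D$, or at $s_0=t_0$ if it does not. Integrating (9.1) along the curve gives

$$\varpi|_t=\varpi|_{s_0}\,e^{-\int_{s_0}^t\nu}+\int_{s_0}^tF|_s\,e^{-\int_s^t\nu}\,ds,\tag{9.2}$$

where the first term vanishes if the curve reaches $\partial D$.

Let $\varpi^k$ be the density of the process on the event that it has stayed in $D$ and switched at most $k$ times since $t_0$. The flow is a translation, so it preserves volume. Hence $\varpi^0$ is the first term of (9.2). Conditioning on the last switch shows that $\varpi^{k+1}$ is the right side of (9.2), with the inflow computed from $\varpi^k$. By induction, $\varpi^k\le\varpi$ for all $k$.

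The expected number of switches is therefore at most $\int_{t_0}^{t_1}\sum_p\int\nu\varpi$, which is finite by (3.2). So switches do not accumulate. By (9.1), the integral of $\nu$ diverges along any curve that reaches $\partial D$, because $\mathcal B\to\infty$ there. So almost surely $Y$ does not reach $\partial D$ between switches. The process thus has total mass one and density at most $\varpi$, and its density equals $\varpi$.

Now $Hy(t)=Y(t)-Y(0)\in D-D$, so $y(t)\in K$ by (3.1). Compatibility holds because only modes of positive weight are selected.

Step 3 contributes $\mathrm{Var}_i$ expected switches. Since $\int\nabla\rho=0$, for $v\in V$ we have

$$\mathbb E_\rho[\langle\nabla\mathcal B,Hv\rangle]_+=\tfrac12\mathbb E_\rho|\langle\nabla\mathcal B,Hv\rangle|\le h/2.$$

The mean intensity of subsystem $i$ in step 2 is thus at most $\frac h2\sum_{p\ne q}\alpha_{ip}\alpha_{iq}$, as claimed. ∎

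**Proof (Theorem 3.3).** The controller simulates the relaxed closed loop with the true noise, through

$$d\bar x=dx+\big(f_\alpha(\bar x)-f_p(x)\big)dt.$$

Thus $(\bar x,\alpha)$ depends only on the initial state and the noise. Apply Theorem 3.2 to this reference, with independent internal randomness, until $\bar x$ leaves $X$. Freeze the modes afterwards. Conditionally on the initial state and the noise, the reference is fixed. This gives the switching bound, and $\|y\|\le1$ until the exit time.

The function $z=x-\bar x-y$ is absolutely continuous and starts at zero. It satisfies

$$\dot z=f_p(x)-f_p(\bar x)=A(t)(z+y),$$

where $A(t)$ is the average of $Df_p$ over the segment from $\bar x$ to $x$. By convexity, $\mu(A)\le-\beta$ and $\|A\|\le L$. Hence $\frac d{dt}\|z\|\le-\beta\|z\|+L$ almost everywhere. It follows that $\|x-\bar x\|\le\Gamma$ as long as $\bar x$ stays in $X$. ∎

**Proof (Theorem 4.1 and Corollary 4.2).** The density $e^{-\mathcal B}$ is a product and $D=\prod_jD_j$, which gives (3.1). Under this density, the variables $\langle\nabla\mathcal B_j(Y_j),H_jv\rangle$ are independent with mean zero. Hence $I(v)=\sum_jI_j(v)$.

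In the corollary, $D_j-D_j=(-1,1)$ and $\mathcal B_j'(s)=2\pi\tan\pi s$. Therefore

$$I_j(v)=\langle c_j,v\rangle^2\int_{-1/2}^{1/2}8\pi^2\sin^2\pi s\,ds=4\pi^2\langle c_j,v\rangle^2.\qquad∎$$

**Proof (Lemma 5.2).** Put $\vartheta=1/(2r)$ and $\epsilon=\vartheta/4$. For $v_1,\dots,v_k\in V$, define the symmetric convex body

$$\mathcal K=\Big\{\zeta\in[-\vartheta,\vartheta]^k:\ \sum_{s\le t}\zeta_sv_s\in K\text{ for all }t\le k\Big\}.\tag{9.3}$$

*Step 1: for each $a\in[0,\epsilon]^k$ there is $z$ with at most $k/2$ nonzero entries and $z-a\in\mathcal K$.*

We build a reference in $k$ rounds. In round $t$, write $v_t=f^i_p(x)-f^i_q(x)$ and set $\xi=x$. Hold subsystem $i$ in the pure mode $q$. Then give weight $a_t/\vartheta\le\frac14$ to mode $p$ for a time $\vartheta$, and finally return to the pure mode $q$. All other subsystems stay in pure modes.

Jumps between pure modes are forced by compatibility, and they contribute equally to both sides of (2.1). The rest of the right side, summed over subsystems, is at most $k(2\cdot\frac14+r\vartheta)=k$. So some realization has its error in $K$ and makes at most $k$ other switches.

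Let $z_t\in[0,\vartheta]$ be the time this realization spends away from mode $q$ in round $t$. Each nonzero $z_t$ costs at least two switches. Round $t$ changes $y$ by $(z_t-a_t)v_t$, so $z-a\in\mathcal K$.

*Step 2: $\operatorname{vol}\mathcal K\ge(\epsilon/16)^k$.*

We use induction on $k$, over all sequences at once, with volume one for $k=0$. For $S\subset\{1,\dots,k\}$, let $P_S$ be the projection that deletes the coordinates in $S$. By Step 1 and symmetry, the sets $\{a:P_Sa\in P_S\mathcal K\}$ with $|S|\le k/2$ cover $[0,\epsilon]^k$. Hence, for one such $S$,

$$\operatorname{vol}(P_S\mathcal K)\ge2^{-k}\epsilon^{k-|S|}.$$

The section $\mathcal K\cap\mathbb R^S$ is the body (9.3) of the subsequence indexed by $S$. By induction, its volume is at least $(\epsilon/16)^{|S|}$.

By convexity, the fibre of $\mathcal K$ over each point of $\frac12P_S\mathcal K$ contains a translate of $\frac12(\mathcal K\cap\mathbb R^S)$. Fubini's theorem gives

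$$\operatorname{vol}\mathcal K\ge2^{-k}\cdot2^{-k}\epsilon^{k-|S|}\,(\epsilon/16)^{|S|}\ge(\epsilon/16)^k.$$

Dividing by $(2\vartheta)^k=(8\epsilon)^k$ proves the lemma. ∎

**Proof (Lemma 5.3).** Fix $0<\kappa_0<\kappa$. Define $T_v\phi(y)=\mathbb E\,\phi(y-\zeta v)$, with $\zeta$ uniform on $[-\vartheta,\vartheta]$.

*Step 1: some bounded log-concave $\phi$, supported in $2K$, satisfies $\|T_v\phi\|_{L^2}>\kappa_0\|\phi\|_{L^2}$ for all $v\in V$.*

Suppose not. Start from $\phi_0=\mathbf 1_{2K}$. Given $\phi_{t-1}$, choose $v_t$ violating the inequality and set $\phi_t=\mathbf 1_{2K}T_{v_t}\phi_{t-1}$. By (F1) each $\phi_t$ is log-concave, so the construction continues, and $\|\phi_k\|_{L^2}\le\kappa_0^k\|\phi_0\|_{L^2}$.

On the other hand, a walk that starts in $K$ and whose partial sums lie in $K$ stays in $2K$. Therefore

$$\kappa^k\operatorname{vol}K\le\int\phi_k\le(\operatorname{vol}2K)^{1/2}\|\phi_k\|_{L^2}.$$

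This is a contradiction for large $k$.

*Step 2: the density $\rho=\phi^2/\int\phi^2$ has bounded variation in every direction of $V$, with a uniform bound.*

Fix $0\ne v\in V$ and write $\rho_s=\rho(\cdot-sv)$. Decompose $Y\sim\rho$ as $Z+tv$ with $Z\perp v$. Let $B(Z)$ be the total variation of the conditional density of $t$, and put $b=\mathbb E B(Z)$. Since $\rho$ is bounded, compactly supported and unimodal on lines, $b$ is finite and

$$b=\lim_{s\downarrow0}\|\rho-\rho_s\|_{L^1}/s.$$

Consider the overlap

$$O(s)=\int\min\{\rho,\rho_s\}=1-\tfrac12\|\rho-\rho_s\|_{L^1}.$$

The integrand is log-concave jointly in $(y,s)$, so $O$ is log-concave by (F1). It is even, with $O(0)=1$ and $O'(0^+)=-b/2$. Hence $O(s)\le e^{-b|s|/2}$. By Cauchy–Schwarz and $\int\max\{\rho,\rho_s\}\le2$,

$$A(s):=\int\sqrt{\rho\rho_s}\le\sqrt{2O(s)}\le\sqrt2\,e^{-b|s|/4}.$$

The difference of two independent copies $\zeta,\zeta'$ has density at most $1/(2\vartheta)$. Step 1 now gives

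$$\kappa_0^2<\frac{\|T_v\phi\|_{L^2}^2}{\|\phi\|_{L^2}^2}=\mathbb E A(\zeta-\zeta')\le\frac1{2\vartheta}\int_{\mathbb R}A\le\frac{4\sqrt2}{\vartheta b}.$$

Thus $b\le b_0:=4\sqrt2/(\vartheta\kappa_0^2)$ for every nonzero $v\in V$.

*Step 3: from variation to the eigenvalue.*

Let $R=Y_1+Y_2+Y_3+Y_4$ with independent terms, where $Y_1,Y_2,Y_3\sim\rho$ and $Y_4$ has a smooth density supported in $K/2$. The density $\tilde\rho$ of $R$ is smooth and compactly supported in the interior of $7K$.

Fix $0\neq v\in V$, and condition on $Y_4$ and on the components $Z_1,Z_2,Z_3$ orthogonal to $v$. By (F2), the conditional Fisher information of $R$ along $v$ is at most $G=\frac12\sum_{j<l\le3}B(Z_j)B(Z_l)$. Independence gives $\mathbb EG\le\frac32b_0^2$. For a test function $\chi$, integration by parts and two applications of Cauchy–Schwarz yield

$$|\mathbb E\,\partial_v\chi(R)|^2\le\mathbb EG\cdot\mathbb E\chi(R)^2.$$

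By duality in $L^2(\tilde\rho)$, we obtain $\int(\partial_v\tilde\rho)^2/\tilde\rho\le\frac32b_0^2$.

Use $\psi=(\tilde\rho+s^2)^{1/2}-s$ as a test function and let $s\downarrow0$. This gives $\lambda(7K,Q)\le\frac38b_0^2$ for every $Q\in\operatorname{conv}\{vv^\top:v\in V\}$. Since $\lambda(K,Q)=49\lambda(7K,Q)$,

$$\sqrt\Lambda\le\frac{14\sqrt3}{\vartheta\kappa_0^2}.$$

Let $\kappa_0\uparrow\kappa$ and note that $14\sqrt3<25$. ∎

**Proof (Theorem 5.1).** (a) Let $\mathcal R$ be the convex set of $C^1$ probability densities with compact support in $\operatorname{int}(K/2)$ and $\int|\nabla\rho|^2/\rho<\infty$. The function

$$\Phi(\rho,Q)=\int\frac{\nabla\rho^\top Q\nabla\rho}{\rho}$$

is convex in $\rho$ and linear in $Q$. The set $\operatorname{conv}\{vv^\top:v\in V\}$ is compact. For $Q$ in this set, the choice $\rho=\psi^2$ shows that

$$\inf_{\rho\in\mathcal R}\Phi(\rho,Q)\le4\lambda(K/2,Q)\le16\Lambda.$$

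By (F3), for $h>4\sqrt\Lambda$ a single $\rho\in\mathcal R$ satisfies $\Phi(\rho,vv^\top)\le h^2$ for all $v\in V$. The identity map $H$ and $\mathcal B=-\log\rho$ form the required GBC.

(b) Lemmas 5.2 and 5.3 give $\sqrt\Lambda\le25\cdot2r\cdot128^2<10^6r$.

The final inequalities follow from (a), (b) and Theorem 3.2. ∎

**Proof (Theorem 6.1).** (a) We first describe a procedure for a fixed sequence of binary choices. In each choice, a weight $a\in(0,1)$ and a direction $v\in\operatorname{conv}V$ are given, and the error must change by $\tau(1-a)v$ or by $-\tau av$. Condition (3.2) extends to $\operatorname{conv}V$ by convexity. We may assume $v\ne0$, and then $Hv\ne0$ by (3.1), because $K$ is bounded.

Keep $M$ independent points $Y^1,\dots,Y^M\sim\rho$, and put $w=\ell M\tau Hv$. For the current choice, draw $U^j$ uniformly from $(0,\rho(Y^j))$. The pairs $(Y^j,U^j)$ are then independent and uniform under the graph of $\rho$.

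At each level $U$ and on each line parallel to $w$, the set $\{\rho>U\}$ is a union of open intervals. Tile each interval, starting from its first endpoint, by translates of the segment $[0,w)$. This leaves a remainder shorter than one tile. Integrating the number of intervals over $U$ gives half the variation of $\rho$ on the line. Hence each pair lies in a remainder with probability at most

$$\tfrac12\int|\partial_w\rho|\le\tfrac12\ell M\tau h\le\tfrac12.$$

Take the first pair that lies in a full tile, and rotate that tile cyclically by $(1-a)w$. The point moves by $(1-a)w$ or by $-aw$, and we make the corresponding choice. If no pair lies in a full tile, declare a failure, move nothing, and make either choice.

Rotations preserve volume and do not change which pairs lie in full tiles. So the joint law $\rho^{\otimes M}$ is preserved, and each choice fails with probability at most $2^{-M}$.

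The total displacement of $Y^j$ has the form $Hy^j$, where $y^j$ is $\ell M$ times the sum of the error increments assigned to it. Since $Hy^j\in D-D$, we have $y^j\in K$. Until the first failure, the error equals $\frac1{\ell M}\sum_jy^j$ and so lies in $K/\ell$.

Now arrange the modes of each subsystem as leaves of a binary tree of depth at most $\ell$. At the start of each cell, descend every tree, using one independent copy of the procedure for each depth. At a node, replace the current mixture by its conditional mixture on one of the two children. If only one child has positive weight, take it. Otherwise this is a binary choice with direction in $\operatorname{conv}V$.

The choices presented at a given depth depend only on the reference and on the earlier depths. They are therefore independent of the randomness at that depth, and the analysis above applies conditionally.

There are at most $\ell NT/\tau$ choices. If none fails, the error at the cell boundaries is a sum of $\ell$ vectors of $K/\ell$, so it lies in $K$. Inside a cell it is affine in time, so it stays in $K$. The signal is compatible and switches only at multiples of $\tau$.

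(b) Use the rounds of Lemma 5.2 with $\vartheta=\tau$ and $a\in[0,\tau]^k$, each round consisting of three cells. An excursion from mode $q$ must lie in the middle cell and last at least $\tau$. Hence $z\in\{0,\tau\}^k$, and $2^k$ translates of the body (9.3) cover $[0,\tau]^k$.

It follows that $\operatorname{vol}\mathcal K\ge(\tau/2)^k$, so $K$ is $(\tau,\frac14)$-confining. Lemma 5.3 gives $\tau\sqrt\Lambda\le400$. ∎

**Proof (Proposition 6.2).** Take $N\ge36/\tau$ on/off integrators of unit power, and equally spaced unit vectors $c_1,\dots,c_N\in\mathbb R^2$. Put $w=\sum_iy_ic_i$ and

$$K=\{y\in[-1,1]^N:\ w\in[-1,1]^2\}.$$

Corollary 4.2 gives the level $2\sqrt2\pi$.

While $y\in K$, some $i$ satisfies $|\langle c_i,w\rangle|\le\sqrt2\pi/N\le\tau/8$. Offer this subsystem the duty cycle $\frac12$ for one cell, between two off cells. As in the preceding proof, $w$ changes by $\pm\frac\tau2c_i$. Hence $|w|^2$ grows by at least $\tau^2/8$, and the error leaves $K$ within $k=\lfloor16/\tau^2\rfloor+1$ rounds.

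Each of the $2^k$ guesses of the signs turns this adaptive rule into a fixed reference. For each value of the internal randomness of a causal controller, one of the guesses is correct. Some guess is therefore correct with probability at least $2^{-k}$. ∎
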